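# REVERSE ACCUMULATION AND THE COST OF NESTED FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of evaluating and differentiating a function defined by $d$ fixed point iterations, each nested inside the next. The loop bodies are smooth, and loop $i$ contracts globally in the Euclidean norm, with constant $\tau_i$, once the loops inside it have converged.

Let $g_i$ bound the gain of the round trip from loop $i+1$ through loop $i$, and suppose $\tau_i\ge 1/2$ and $g_i\ge16$. When the dimension is unrestricted, the worst case number of body evaluations needed for accuracy $\epsilon\to0$ is $\log(1/\epsilon)\prod\log g_i/\prod\log(1/\tau_i)$, up to a factor per level which is bounded and tends to one as the gain grows. The gradient needs the same number of reverse sweeps. A randomized algorithm which knows the constants attains this cost in expectation, and the lower bound holds for all randomized algorithms.

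We also give well conditioned linear nests whose values take polynomially many calls in $d$ if reverse sweeps are allowed, and exponentially many otherwise. Finally, when the bodies are given as code, value and gradient are both complete for the promise version of the class Unique End of Potential Line, even if every $\tau_i=1/2$ and the other constants are bounded.

**1. Introduction.** Reverse accumulation delivers the gradient of a computed function for a small multiple of the cost of its value. Christianson [9] extended this principle to functions containing an iteration $y:=\Phi(y,u)$ with $\|\Phi_y\|\le\tau<1$ (see also [11]). The adjoint is another iteration with the same attraction constant, so about $\log(1/\epsilon)/\log(1/\tau)$ steps in each direction give accuracy $\epsilon$. For the value this rate cannot be improved; see [13] and the references there.

The paper [9] observes that the construction also applies to loops within loops, and suggests adjusting inner tolerances and re-using earlier solutions to save work. It does not say what the cost then is. If every loop is restarted and run to full accuracy, the cost grows like $\log^d(1/\epsilon)$. At the other extreme, one might hope to advance all the loops together, and to pay little more than the sum of their separate costs. Our purpose is to find where the truth lies.

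For two levels, warm starts are analysed in [1], and lower bounds for bilevel optimization are given in [14]. For many levels there are convergence theorems and upper bounds in various settings [6][15][19][22]. We know of no earlier matching bounds in terms of the depth.

We consider one loop at each level, under global Euclidean versions of the hypotheses of [9]. For attraction constants $\tau_i\ge1/2$ and gains $g_i\ge16$ (defined in §2), and in unrestricted dimension, we show that each further factor $e$ of accuracy costs about

$$\prod_{i=1}^{d}\frac1{\log(1/\tau_i)}\ \prod_{i=1}^{d-1}\log g_i \tag{1}$$

evaluations for the value, and as many reverse sweeps for the gradient. More exactly, the cost lies between the numbers $W_-$ and $W_+$ obtained from (1) on replacing $\log g_i$ by

$$\log g_i-\log 8\qquad\text{and}\qquad \log g_i+\log\log g_i+12$$

respectively. Thus accuracy is paid for only once, and the gradient is cheap at every depth, but the costs of the levels multiply.

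In the next section we show that the adjoint of a nest is a nest with the same attraction constants and gains. In section 3 we give the algorithm, and in section 4 the lower bound. In section 5 we show that on certain well conditioned nests reverse accumulation gives an exponential saving in finding the value itself. In section 6 we consider small dimension and explicit code, and show that nests capture exactly the promise form of the complexity class introduced in [10]. The final section summarizes the results and their limits.

**2. Nests and their Adjoints.** Norms are Euclidean or spectral unless marked otherwise, and logarithms are natural. Adjoint quantities are row vectors.

**Definition 2.1** A *nest* of depth $d$ is a system of vector equations

$$y_i=F_i(y_{i-1},y_i,y_{i+1}),\qquad 1\le i\le d,$$

where $y_{d+1}=u$ is the input and the innermost *body* $F_1$ has no first argument. Working outwards, define the *constructor* $\Phi_i$ and the solution map $S_i$ by

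$$\Phi_i(y,w)=F_i(S_{i-1}(y),y,w),\qquad S_i(w)=\Phi_i(S_i(w),w).$$

We require the following conditions on the whole space:

(a) $F_i$ is Lipschitz with constant $a_i$ in its first argument and $\kappa_i$ in its third

(b) $F_i$ is differentiable, and $F_i'$ is Lipschitz with constant $C$

(c) $\Phi_i(\cdot,w)$ is Lipschitz with constant $\tau_i<1$ for every $w$

(d) $\|F_i(0)\|\le1$.

The map $S_i$ is then continuously differentiable, and Lipschitz with constant $b_i=\kappa_i/(1-\tau_i)$. For $i<d$ we call $g_i=a_{i+1}b_i$ the *gain* of level $i$. Condition (c) concerns only converged inner loops, so the gain may be large.

Given $u$ and a row vector $r$, both of norm at most one, we seek the *value* $S_d(u)$ and the *gradient* $rS_d'(u)$. A *call* is either an *evaluation* of one body at one point, or a *reverse sweep*, which returns $\zeta F_i'$ at one point for one row vector $\zeta$.

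Throughout, $\Gamma\ge2$ is a bound for $C$ and all the $a_i$, $\kappa_i$ and $1/(1-\tau_i)$. Constants implied by $O(\cdot)$ are absolute. We write $\mathbf y=(y_1,\dots,y_d)$, and $\mathbf y^*$ for the solution. The residual $R(\mathbf y)$ has blocks $R_i=y_i-F_i(y_{i-1},y_i,y_{i+1})$.

**Lemma 2.2** For any $\mathbf y$, put $e_i=\|y_i-S_i(y_{i+1})\|$. Then

$$\max_i e_i\le\Gamma^{O(d)}\|R(\mathbf y)\|,\qquad \|\mathbf y-\mathbf y^*\|\le\Gamma^{O(d)}\max_i e_i .$$

**Proof:** By (c) and (a), with $e_0=0$,

$$(1-\tau_i)e_i\le\|y_i-\Phi_i(y_i,y_{i+1})\|\le\|R_i\|+a_ie_{i-1}.$$

Induction outwards gives the first bound. The second follows by induction inwards from $\|y_i-y_i^*\|\le e_i+b_i\|y_{i+1}-y^*_{i+1}\|$.

QED.

At a point $\mathbf y$, write $F_i'=(A_i,D_i,B_i)$ and put

$$T_1=D_1,\qquad T_i=D_i+A_i(I-T_{i-1})^{-1}B_{i-1}. \tag{2}$$

The *adjoint system* at $\mathbf y$ is

$$\zeta_i=\zeta_{i-1}B_{i-1}+\zeta_iD_i+\zeta_{i+1}A_{i+1},\qquad 1\le i\le d, \tag{3}$$

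where $\zeta_{d+1}=r$, $A_{d+1}=I$, and the first term is absent for $i=1$. The following extends [9, Theorem 2.3].

**Theorem 2.3** (i) If $\|T_i\|\le\tau_i'<1$ for all $i$, then (3) is a nest with attraction constants $\tau_i'$ and gains $a_{i+1}\kappa_i/(1-\tau_i')$. Its solution has $\zeta_d=r(I-T_d)^{-1}$.

(ii) At $\mathbf y^*$ we have $\|T_i\|\le\tau_i$ and $\zeta_dB_d=rS_d'(u)$, and both $R'$ and its inverse have norm at most $\Gamma^{O(d)}$.

(iii) If $\delta=\|\mathbf y-\mathbf y^*\|\le\Gamma^{-cd}$, for a suitable absolute constant $c$, then the $T_i$ and $\zeta_dB_d$ differ from their values at $\mathbf y^*$ by at most $\Gamma^{O(d)}\delta$.

**Proof:** By induction, the $i$-th constructor of (3) is $(\zeta,w)\mapsto\zeta T_i+wA_{i+1}$. The constants $a_{i+1}$ and $\kappa_i$ exchange roles, and (i) follows.

At $\mathbf y^*$ the chain rule gives $T_i=\partial_y\Phi_i$ and $S_i'=(I-T_i)^{-1}B_i$. Equation (2) then bounds $D_i$, and hence $R'$. The system linearized at $\mathbf y^*$ is a nest with the original constants. Lemma 2.2, applied to it with input zero, bounds the inverse of $R'$.

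For (iii), each of $A_i,D_i,B_i$ changes by at most $C\delta$. Let $\delta_i$ be the norm of the change in $T_i$. As long as $\delta_{i-1}\le(1-\tau_{i-1})/2$, equation (2) gives $\delta_i\le\Gamma^{O(1)}(\delta+\delta_{i-1})$. The assertion follows by induction.

QED.

**3. An Iteration Strategy.** In this section and the next we assume $d\ge2$, $\tau_i\ge1/2$ and $g_i\ge16$. The last two conditions can always be met by enlarging the constants. We write $\eta_i=\log(1/\tau_i)$.

As suggested in [9, §6], every inner loop will resume from where it last stopped. The usual analysis of such a warm start requires the relative inner error to be small compared with $1-\tau_{i+1}$, and so gives $\log(g_i/(1-\tau_{i+1}))$ in place of $\log g_i$. We avoid this loss by truncating the inner loop at random, so that its error has mean zero. A little damping then absorbs the variance. The truncation device is that of [17], and was used in [4] to remove a logarithm from a two level proximal method.

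Put

$$\beta_1=0,\qquad\beta_{i+1}=\frac1{4\log g_i},\qquad \rho_i=\big(\beta_i+(1-\beta_i)\tau_i^2\big)^{1/2},$$

and let $m_i$ be the least integer with $\rho_i^{m_i}\le\beta_{i+1}/(12g_i)$.

**Algorithm 3.1** The vectors $y_1,\dots,y_d$ are global variables. To *advance level* 1, set $y_1:=F_1(y_1,y_2)$. To *advance level* $i+1$, write $\beta=\beta_{i+1}$ and proceed as follows:

Step 1. Draw a fresh random integer $\nu\ge1$ with $\Pr(\nu\ge j)=\beta^{j-1}$.

Step 2. For $j=1,\dots,\nu$, advance level $i$ a further $m_i$ times and then evaluate $X_j=F_{i+1}(y_i,y_{i+1},y_{i+2})$.

Step 3. Form $X=X_1+\sum_{j=2}^{\nu}\beta^{1-j}(X_j-X_{j-1})$.

Step 4. Set $y_{i+1}:=\beta y_{i+1}+(1-\beta)X$.

The sum can be accumulated during Step 2, so each level stores a bounded number of vectors. We measure progress by a weighted sum of tracking errors (compare [19]):

$$V_1=e_1^2,\qquad V_{i+1}=e_{i+1}^2+\gamma_iV_i,\qquad \gamma_i=\frac{\beta_{i+1}}{2b_i^2}.$$

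**Lemma 3.2** From any state, one advance of level $i$ produces a new value $V_i^+$ with $\mathrm E\,V_i^+\le\rho_i^2V_i$.

**Proof:** For $i=1$ this is (c). Assume it for $i$, and consider an advance of level $i+1$. Let $y=y_{i+1}$ and $V=V_i$ denote the starting values, and put

$$\Phi=\Phi_{i+1}(y,y_{i+2}),\qquad \theta=\rho_i^{m_i},\qquad x=\theta/\sqrt\beta\le1/3 .$$

Write $\operatorname{rms}Y=(\mathrm E\|Y\|^2)^{1/2}$. Imagine Step 2 continued for ever, independently of $\nu$. By the inductive hypothesis and (a),

$$\operatorname{rms}(X_j-\Phi)\le a_{i+1}\theta^j\sqrt V .$$

The term $1_{\nu\ge j}\,\beta^{1-j}(X_j-X_{j-1})$ has the same mean as $X_j-X_{j-1}$, and its rms is at most $2a_{i+1}x^{j-1}\sqrt V$. Summing over $j$ gives

$$\mathrm EX=\Phi,\qquad \sigma:=\operatorname{rms}(X-\Phi)\le4a_{i+1}x\sqrt V .$$

Let $y^+$ be the result of Step 4. The identity

$$\|\beta v+(1-\beta)w\|^2=\beta\|v\|^2+(1-\beta)\|w\|^2-\beta(1-\beta)\|v-w\|^2$$

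and condition (c) give

$$\mathrm E\|y^+-S_{i+1}(y_{i+2})\|^2\le\rho_{i+1}^2e_{i+1}^2-\beta(1-\beta)\|\Phi-y\|^2+(1-\beta)^2\sigma^2 .$$

At the end of Step 2 the mean of $V_i$ is at most $\theta^2V$. Within $V_i$, Step 4 affects only $e_i$, which grows by at most $b_i\|y^+-y\|$. Hence

$$\gamma_i\,\mathrm EV_i^+\le2\theta^2\gamma_iV+\beta\,\mathrm E\|y^+-y\|^2=2\theta^2\gamma_iV+\beta(1-\beta)^2\big(\|\Phi-y\|^2+\sigma^2\big).$$

Add the last two inequalities. The coefficient of $\|\Phi-y\|^2$ is negative, and that of $\sigma^2$ is at most one. Also $\sigma^2\le32(g_i\theta/\beta)^2\gamma_iV$ and $g_i\theta/\beta\le1/12$. Therefore

$$\mathrm EV_{i+1}^+\le\rho_{i+1}^2e_{i+1}^2+\tfrac{34}{144}\gamma_iV\le\rho_{i+1}^2V_{i+1},$$

because $\rho_{i+1}\ge1/2$.

QED.

**Theorem 3.3** Let $0<\epsilon,p<1$. Given the constants of a nest, its value and gradient can be found to within $\epsilon$ with probability at least $1-p$. The expected number of evaluations and the expected number of reverse sweeps are each at most

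$$W_+\big(\log(1/\epsilon)+\log(1/p)+O(d\log\Gamma)\big).$$

Only one computational graph is stored for each body.

**Proof:** Let $L_i$ be the expected number of evaluations in one advance of level $i$. It does not depend on the state. We have $L_1=1$ and, with $\beta=\beta_{i+1}$,

$$L_{i+1}=\frac{m_iL_i+1}{1-\beta}\le\frac{(m_i+1)L_i}{1-\beta}\le\frac{\log(48g_i/\beta)}{1-\beta}\cdot\frac{L_i}{\log(1/\rho_i)} .$$

Since $\rho_{i+1}^2/\tau_{i+1}^2=1+\beta(e^{2\eta_{i+1}}-1)\le e^{6\beta\eta_{i+1}}$, we also have $\log(1/\rho_{i+1})\ge(1-3\beta)\eta_{i+1}$. For $\ell=\log g_i\ge\log16$,

$$\frac{\log(48g_i/\beta)}{(1-\beta)(1-3\beta)}\le\frac{\ell+\log(192\ell)}{1-1/\ell}\le\ell+\log\ell+11 .$$

Consequently

$$\frac{L_d}{\log(1/\rho_d)}\le\prod_{i\le d}\frac1{\eta_i}\ \prod_{i<d}(\log g_i+\log\log g_i+11). \tag{4}$$

Start from $\mathbf y=0$ and advance level $d$ a total of $k$ times. The weights $\gamma_i$ lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$, since $16/\Gamma\le b_i\le\Gamma^2$. So Lemmas 2.2 and 3.2 give $\operatorname{rms}(\mathbf y-\mathbf y^*)\le\Gamma^{O(d)}\rho_d^k$. By Markov's inequality, for any fixed $c'$, a choice

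$$k=\big(\log(1/\epsilon)+\log(1/p)+O(d\log\Gamma)\big)/\log(1/\rho_d)$$

gives $\|\mathbf y-\mathbf y^*\|\le\epsilon\Gamma^{-c'd}$ with probability at least $1-p/2$.

Now build the graph of each body at this $\mathbf y$. Put $\tau_i'=\tau_i+\Gamma^{-c''}$, where $c''$ is a large absolute constant. Replacing $\tau_i$ by $\tau_i'$, also in the gains, multiplies each factor in (4) by at most $1+\Gamma^{-c''/2}$. As $\log g_i\le3\log\Gamma$, this is absorbed by changing 11 to 12. For $c'$ large enough, Theorem 2.3 shows that (3) is a nest with attraction constants $\tau_i'$, and that its exact solution gives the gradient to within $\epsilon/2$.

Apply Algorithm 3.1 to (3) in the same way, and return $\zeta_dB_d$. Whenever $\zeta_i$ changes, make one reverse sweep through $F_i$ and keep $\zeta_i(A_i,D_i,B_i)$. Every body of (3) can be evaluated from these stored vectors, so the number of sweeps obeys the stated bound.

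QED.

**4. A Matching Lower Bound.** We shall hide a long product of orthogonal matrices inside a linear nest. Rotational invariance is a familiar source of lower bounds for matrix-vector products (see for example [8]). We need a version in which products with the transposes are of no help.

Let $U_1,\dots,U_M$ be independent uniformly distributed orthogonal matrices of order $n$. Fix a unit vector $x_0$ and put $x_j=U_jx_{j-1}$. A *forward round* submits vectors $v_1,\dots,v_M$ and receives all the $U_jv_j$. A *backward round* receives all the $U_j^Tv_j$ instead.

**Lemma 4.1** Suppose that a randomized algorithm makes at most $Q$ rounds, where $1\le Q<n$, and that at most $k$ of them are forward. If it outputs a unit vector $v$, then

$$\mathrm E\,(v^Tx_j)^2\le\frac{2M^2Q^3}{n-Q}\qquad\text{for }k<j\le M .$$

**Proof:** Fix the random choices of the algorithm. Answer the queries of each round singly, in the order $U_M,\dots,U_1$. At any time, what is known of $U_l$ is a partial isometry $P_l$ of rank at most $Q$. By induction and invariance, the $U_l$ are conditionally independent, and $U_l-P_l$ is a uniform isometry between the orthogonal complements of the known domain and range.

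An informative query adds to $P_l$ a term $ba^T$, where $a$ and $b$ are unit vectors in these complements. In a forward query $a$ is chosen and $b$ is uniform. In a backward query $b$ is chosen and $a$ is uniform.

Put $\mu_t=P_t\cdots P_1x_0$, so that $\|\mu_{t+1}\|\le\|\mu_t\|\le1$. A query to $U_l$ leaves $\mu_t$ alone if $l>t$, and otherwise changes it by

$$P_t\cdots P_{l+1}b\;(a^T\mu_{l-1}).$$

For a backward query, $\mathrm E(a^T\mu_{l-1})^2\le1/(n-Q)$. For a forward query with $l<t$, $\mathrm E\|P_{l+1}b\|^2\le Q/(n-Q)$. So the change has mean square at most $Q/(n-Q)$, unless the query is a forward one to $U_t$ itself.

Begin by watching $\mu_1=0$. In the $t$-th forward round, just before the query to $U_t$, switch from watching $\mu_t$ to watching $\mu_{t+1}$. The switch does not increase the norm, and the watched vector never meets its exceptional query. There are at most $MQ$ queries, and the final index is at most $k+1$. So at the end

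$$\mathrm E\|\mu_j\|^2\le M^2Q^3/(n-Q)\qquad\text{for }j>k .$$

Finally, given all the answers and $x_{l-1}$, the vector $(U_l-P_l)x_{l-1}$ is uniform on a sphere of radius at most one in a subspace of dimension at least $n-Q$. Thus for any $w$ determined by the answers, with $\|w\|\le1$,

$$\mathrm E(w^Tx_l)^2\le\mathrm E(w^TP_lx_{l-1})^2+1/(n-Q).$$

Iterating gives $\mathrm E(v^Tx_j)^2\le\mathrm E\|\mu_j\|^2+M/(n-Q)$.

QED.

**Theorem 4.2** Fix constants with $\tau_i\ge1/2$ and $g_i\ge16$. Let $0<\epsilon<\kappa_d/4$, and let $p>0$ and $Q$ be arbitrary. For every randomized algorithm there is a linear nest with these constants, and an input, for which the following event has probability less than $p$: the algorithm finds the value to within $\epsilon$ using at most $Q$ calls, of which fewer than

$$W_-\log\frac{\kappa_d}{4\epsilon}$$

are evaluations. The same holds for the gradient, with reverse sweeps in place of evaluations.

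**Proof:** Each level will be a disjoint union of directed paths, with a vector in $\mathbb R^n$ at each node. Each edge is either *direct* or *delegated*.

Level $d$ is one path of $s_d=\lfloor\log(\kappa_d/(2\epsilon))/\eta_d\rfloor$ delegated edges. Its first node receives $\kappa_du$. For $i<d$ put

$$k_i=\lceil1/(1-\tau_i)\rceil,\qquad s_i=\lfloor\log(g_i/4)/\eta_i\rfloor\ge\log(g_i/8)/\eta_i .$$

For each delegated edge of level $i+1$, level $i$ contains a path consisting of $k_i-1$ direct edges, then $s_i$ delegated edges, then $k_i-1$ direct edges. The bodies add up the following contributions.

Along a direct edge of level $i$, the head receives $\tau_i$ times the tail. For a delegated edge of level $i+1$, each of the first $k_i$ nodes of its path receives $\kappa_i/\sqrt{k_i}$ times the tail of the edge. The head of the edge receives $a'_{i+1}/\sqrt{k_i}$ times the sum of the last $k_i$ nodes, where $a'_{i+1}$ is chosen below. Level 1 has $M=s_1\cdots s_d$ delegated edges, which we number in the order in which the signal passes them. Along the $j$-th of these, the head receives $\tau_1U_j$ times the tail.

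Distinct edges of a level have distinct tails and distinct heads, so $\|B_i\|=\kappa_i$ and $\|A_{i+1}\|=a'_{i+1}$.

We claim that $T_i$ acts along every edge of level $i$ as $\tau_i$ times an orthogonal matrix, and has no other entries, so that $\|T_i\|=\tau_i$. This is clear for $i=1$. If it holds for $i$, then by (2) a delegated edge of level $i+1$ carries the product of the orthogonal matrices on its path, multiplied by

$$\frac{a'_{i+1}\kappa_i}{k_i}\left(\frac{1-\tau_i^{k_i}}{1-\tau_i}\right)^2\tau_i^{s_i}.$$

Now $\tau_i^{k_i}\le1/e$ and $k_i(1-\tau_i)\le3/2$. For $a'_{i+1}=a_{i+1}$ the multiplier would therefore be at least $g_i\tau_i^{s_i}/4\ge1$. So we can choose $a'_{i+1}\le a_{i+1}$ to make it exactly $\tau_{i+1}$, which proves the claim.

We thus have a nest with the required constants, and $M\ge W_-\log(\kappa_d/(4\epsilon))$. An evaluation can be answered with at most one forward round, and a reverse sweep with at most one backward round.

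For $u=x_0$, the last node of level $d$ has the value $\kappa_d\tau_d^{s_d}x_M$, whose norm is at least $2\epsilon$. An approximation to within $\epsilon$ has a direction $v$ with $(v^Tx_M)^2\ge3/4$. Stop the algorithm if it is about to exceed either allowance of calls. By Lemma 4.1 with $k=M-1$, it succeeds with probability less than $p$ when $n$ is large. The same is then true for some fixed choice of the $U_j$.

For the gradient, let $r$ be $x_0^T$ on the last node and zero elsewhere. The transposed gradient is $\kappa_d\tau_d^{s_d}U_1^T\cdots U_M^Tx_0$, and the two kinds of round exchange roles.

QED.

The ratio $W_+/W_-$ is a product of $d-1$ factors, each less than 23 and each of the form $1+O(\log\log g_i/\log g_i)$. Forward accumulation cannot evade the bound, since for a linear body a directional derivative is just an evaluation.

**5. Well Conditioned Nests.** Theorem 2.3 allows the condition number of the whole system $R(\mathbf y)=0$ to be exponential in $d$. For a linear nest in which it is only polynomial, conjugate gradients on the normal equations take polynomially many calls. That method uses reverse sweeps even to find the value. We show that they cannot be dispensed with. For the corresponding contrast between Krylov methods on general matrices, see [16].

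**Theorem 5.1** For every sufficiently large $d$ there is a class of linear nests of depth $d$, with $\tau_i=1/2$ and $a_i=\kappa_i=1$, having the following properties.

(i) The value can be found to within $\epsilon<1$ by $O(d^5\log(d/\epsilon))$ evaluations and reverse sweeps.

(ii) For each $p>0$, any randomized algorithm which makes at most $e^{d/3}$ evaluations and no reverse sweeps has, on some member of the class, error exceeding $1/5$ with probability at least $1-p$.

**Proof:** Take

$$F_1=Zy_1+y_2,\qquad F_i=y_{i-1}-y_i+y_{i+1}\quad(i>1).$$

The class consists of those real matrices $Z$ for which $\|T_i\|\le1/2$ for all $i$ and $\|(R')^{-1}\|\le d^4$. Since $\|R'\|\le4$, conjugate gradients on the normal equations need $O(d^4\log(d/\epsilon))$ iterations of $2d$ calls each. This gives (i).

First let $Z$ be a complex scalar in the compact set

$$\Omega=\{1/\omega:\ |\operatorname{Im}\omega|=2\}\cup\{0\}.$$

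By (2), $T_i=1/(\omega-i+1)$ and $S_i=(\omega-i+1)/(\omega-i)$, the case $Z=0$ being a limit. So $|T_i|\le1/2$. Products of consecutive $S_i$ telescope, and have modulus at most $1+d/2\le d$. The equation $R'\mathbf y=\mathbf f$ is solved by the recurrences

$$v_i=S_i(f_i+v_{i-1}),\qquad y_i=v_i+S_iy_{i+1},\qquad v_0=y_{d+1}=0 .$$

Each has norm at most $d^2$, so $\|(R')^{-1}\|\le d^4$. Also $S_d=1+\phi(Z)$, where $\phi(1/\omega)=1/(\omega-d)$.

Let $k=\lfloor e^{d/3}\rfloor$. We claim that no polynomial $q$ of degree at most $k$ has $|q-\phi|\le1/4$ on $\Omega$. Such a $q$ would have $|q|\le1$ on $\Omega$. The function $q(1/\omega)\tanh^k(\pi\omega/8)$ is bounded and holomorphic in the strip $|\operatorname{Im}\omega|\le2$, and $|\tanh(\pi\omega/8)|=1$ on the boundary. By the maximum principle, for large $d$,

$$|q(1/\omega)|\le\coth^k(\pi d/16)\le2$$

in the part of the strip where $\operatorname{Re}\omega\ge d/2$. Now integrate

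$$\Big(\frac1{\omega-d}-q(1/\omega)\Big)e^{-(\omega-d)^2/4}$$

round the rectangle $|\operatorname{Re}\omega-d|\le d/2$, $|\operatorname{Im}\omega|\le2$. The result has modulus $2\pi$. But the horizontal sides contribute at most $e\sqrt\pi<5$, and the vertical sides $O(e^{-d^2/16})$. This proves the claim.

By the minimax theorem, some probability measure $\mu$ on $\Omega$ has $\int|q-\phi|^2d\mu\ge1/16$ for all real $q$ of degree at most $k$. Only finitely many integrals are involved, so by Carathéodory's theorem we may take $\mu$ to have finite support.

Regard complex $L^2(\mu)$ as a real Euclidean space, and orthonormalize $1,z,z^2,\dots$ to obtain a basis $f_0,\dots,f_M$ of their span. In this basis, multiplication by $z$ is a real upper Hessenberg matrix $H$. It is the restriction of a multiplication operator to an invariant subspace, so it inherits the scalar bounds above and belongs to the class. Moreover

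$$1+\phi=\sum_j\alpha_jf_j\qquad\text{with}\qquad\sum_{j>k}\alpha_j^2\ge1/16 .$$

With the notation of Lemma 4.1, put $G_0=I$ and $G_j=U_j\cdots U_1$. Let $Z$ have blocks $H_{jl}G_jG_l^T$. It is orthogonally similar to $H\otimes I$, and so lies in the class. For $u=(x_0,0,\dots,0)$ the value has blocks $\alpha_jx_j$.

Because $H$ is Hessenberg, a product with $Z$ can be formed with one forward round and $M$ backward rounds. Apply Lemma 4.1 with $Q=k(M+1)$ and $n$ large. With probability at least $1-p$, the direction $v$ of each output block with $j>k$ satisfies $(v^Tx_j)^2\le1/4$. The squared error is then at least $\frac34\cdot\frac1{16}>\frac1{25}$. Fixing the $U_j$ suitably gives (ii).

QED.

**6. Nests given as Code.** The preceding lower bounds use large dimension and hidden bodies. If the dimension is modest, we can form Jacobians and solve a linear nest by elimination. For nonlinear nests the difficulty remains, and we can identify it exactly.

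An instance now consists of the dimensions (in unary), the data $\Gamma,\epsilon,u,r$ (in binary), and a program which evaluates the bodies at rational points to $k$ binary places. Its running time is bounded by a fixed polynomial in $k$ and the lengths of the point and the instance. It is promised that the bodies form a nest with constants bounded by $\Gamma$.

**Definition 6.1** A *verifiable line* [3] is a sequence of bit strings $x_0,\dots,x_N$ of equal length. We are given $x_0$, the number $N$ in binary, and circuits *next* and *test*. It is promised that $\mathit{next}(t,x_t)=x_{t+1}$, and that $\mathit{test}(t,x)$ accepts exactly when $x=x_t$. The problem is to find $x_N$.

The class PromiseUEOPL [10] consists of the problems reducible in polynomial time to the following one. Circuits give a successor, a predecessor and an integer potential for each bit string. The strings which are not isolated are promised to form one path, from a known start, along which the potential increases strictly from zero. We must find its end.

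The verifiable line problem is complete for this class. It belongs to the class by the pebbling reduction of [3][12], as explained in [10]. For hardness, let $x_t$ be the last vertex of the path with potential at most $t$.

**Lemma 6.2** A verifiable line with $N=2^{d-1}$ can be converted in polynomial time into a nest of depth $d$ whose value, to within $\epsilon$, reveals $x_N$. Here every $\tau_i=1/2$, and $\Gamma$ and $\epsilon$ are absolute constants. The same holds for the gradient of a nest of depth $d+1$.

**Proof:** As in [18], we use an error correcting code to keep Euclidean constants bounded. There are binary codes of constant rate which can be encoded, and decoded from a constant fraction of errors, in polynomial time [21]. Encode each pair $(t,x)$, pad the length to a power of four, and scale the resulting vector of signs to unit norm. Let $c_t$ be the vector obtained from $(t,x_t)$.

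For some absolute rational $h\le1/5$, the signs of any vector within $5h$ of a codeword decode to that codeword. So, given $v$, one use of *test* lets us find the unique $c_t$ within $5h$ of $v$, if there is one.

For $j=1,2,3$ let $\chi_j(v)\in[0,1]$ be a twice continuously differentiable piecewise polynomial in $\|v\|^2$, equal to 1 for $\|v\|\le jh$ and to 0 for $\|v\|\ge(j+1)h$. Its first two derivatives are bounded independently of the dimension.

Write $t\oplus k=\min(t+k,N)$. Level $i$ will move $2^{i-1}$ places along the line by using level $i-1$ twice. Its state is $y_i=(v_1,\lambda v_2,\lambda^2v_3)$, where $\lambda>0$ is a small constant. The three registers are to hold the start, midpoint and end of the move. With $t'=t\oplus2^{i-2}$ for $i\ge2$, define

$$\begin{aligned}
\mathit{out}(y_i)&=\sum_t\chi_1(v_3-c_t)\,c_t,\\
\mathit{ask}_i(y_i)&=\sum_t\chi_2(v_1-c_t)\big[c_t+\chi_2(v_2-c_{t'})(c_{t'}-c_t)\big].
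\end{aligned}$$

Let $\mathit{ask}_{d+1}$ be the constant $c_0$. For $i\ge2$ the body $F_i$ computes $s=\mathit{out}(y_{i-1})$ and returns the state with registers

$$\begin{aligned}
v_1^+&=\mathit{ask}_{i+1}(y_{i+1}),\\
v_2^+&=\sum_t\chi_1(v_1-c_t)\big[s+\chi_3(v_2-c_{t'})(c_{t'}-s)\big],\\
v_3^+&=\sum_t\chi_1(v_1-c_t)\,\chi_1(v_2-c_{t'})\,s .
\end{aligned}$$

For $i=1$ we use the same $v_1^+$, with $v_2^+=0$ and $v_3^+=\sum_t\chi_1(v_1-c_t)c_{t\oplus1}$.

In each sum the terms have disjoint supports. The vector $c_{t'}$ is needed only when it can be decoded from $v_2$, and $c_{t\oplus1}$ is supplied by *next*. So the bodies can be evaluated in polynomial time. Their first two derivatives are bounded in terms of $h$ and $\lambda$ alone, and (d) holds.

We prove by induction that $\Phi_i$ is a contraction in $y_i$, and that

$$\mathit{ask}_{i+1}(w)=c_t\quad\text{implies}\quad\mathit{out}(S_i(w))=c_{t\oplus2^{i-1}} . \tag{5}$$

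For $i=1$ this is immediate when $\lambda$ is small. For $i\ge2$, set $y_{i-1}=S_{i-1}(y_i)$. Suppose $\chi_1(v_1-c_t)\ne0$, so that $\chi_2(v_1-c_t)=1$.

If $\chi_3(v_2-c_{t'})=1$, the bracket in $v_2^+$ equals $c_{t'}$. Otherwise $\chi_2(v_2-c_{t'})=0$, so $\mathit{ask}_i(y_i)=c_t$. Then $s=c_{t'}$ by (5), and the bracket again equals $c_{t'}$. Similarly, if $\chi_1(v_2-c_{t'})\ne0$ then $\mathit{ask}_i(y_i)=c_{t'}$, and so $s=c_{t\oplus2^{i-1}}$. Hence the constructor $\Phi_i$ is given everywhere by

$$v_2^+=\sum_t\chi_1(v_1-c_t)\,c_{t'},\qquad v_3^+=\sum_t\chi_1(v_1-c_t)\chi_1(v_2-c_{t'})\,c_{t\oplus2^{i-1}},$$

with $v_1^+$ independent of $y_i$. Each register now depends only on earlier ones. In the scaled coordinates we therefore have $\|\partial_y\Phi_i\|=O(\lambda)$, which is at most $1/2$ for a suitable absolute $\lambda$. Reading off the fixed point gives (5).

The third register of the value is $c_N$, so accuracy $\lambda^2h$ reveals $x_N$. For the gradient, add a scalar outer level with body $\chi_1(u)\,u^T\mathit{out}(y_d)$. Its constructor is independent of its own state, and its gradient at $u=0$ is $c_N^T$.

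QED.

For the converse, the obstacle is that approximate fixed points are not unique, whereas *test* must accept exactly one string (compare [2]). We overcome this by using the smoothness condition (b), together with diagonally shifted grids as in [5].

**Lemma 6.3** Finding the value or the gradient of a nest reduces in polynomial time to the verifiable line problem.

**Proof:** We switch the levels on one at a time, from the inside. For $t\in[0,d]$, multiply $F_i$ by $\min(1,\max(0,t-i+1))$. For $t\in[j-1,j]$ this leaves the constructors below level $j$ unchanged, scales $\Phi_j$, and makes the others zero. So the result is a nest with the same constants. Let $R_t$ be its residual and $\mathbf y(t)$ its solution. Then $\mathbf y(0)=0$ and $\mathbf y(d)=\mathbf y^*$.

By Lemma 2.2 and Theorem 2.3 we can compute $\Lambda=\Gamma^{O(d)}$ such that

$$\|\mathbf y-\mathbf y(t)\|\le\Lambda\|R_t(\mathbf y)\|,\qquad\|\mathbf y(t)\|\le\Lambda,\qquad\|R_t'(\mathbf y(t))^{\pm1}\|\le\Lambda,$$

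and $R_t'$ is Lipschitz with constant $\Lambda$.

For $t,t'\in[j-1,j]$, the only nonzero block of $R_{t'}(\mathbf y(t))$ is $(t-t')\Phi_j(y_j(t),w)$, where $w=0$ if $j<d$ and $w=u$ otherwise. This block has norm at most $3\Lambda|t-t'|$, because $\Phi_j(\cdot,w)$ is a contraction with fixed point $y_j(j)$. After enlarging $\Lambda$, we may therefore also assume that $\mathbf y(t)$ is Lipschitz with constant $\Lambda$.

Let $n$ be the total dimension, and put $\theta=1/(100n\Lambda^4)$ and $\sigma=\theta/(8(n+1))$. Define a deterministic procedure $\mathit{refine}(t,\mathbf z)$ as follows. It computes $\|R_t(\mathbf z)\|$ to within $1/(16\Lambda^3)$, and rejects if the result exceeds $1/(8\Lambda^3)$. It never rejects when $\|\mathbf z-\mathbf y(t)\|_\infty\le\theta$, since the residual is then at most $1/(50\Lambda^3)$.

If it does not reject, then $\|\mathbf z-\mathbf y(t)\|\le1/(4\Lambda^2)$. Within this distance a Newton step takes an error $\delta$ to at most $\Lambda^2\delta^2\le\delta/4$. By (b), finite differences give the Jacobian to any required precision. So, working to polynomially many places, the procedure can return in polynomial time a point at distance less than $\sigma$ from $\mathbf y(t)$.

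For the rest of the proof distances are in the maximum norm. Consider the grids

$$\mathcal G_l=\theta\Big(\mathbb Z^n+\frac l{n+1}(1,\dots,1)\Big),\qquad l=0,\dots,n .$$

Call $\mathbf z\in\mathcal G_l$ *good* for $t$ if $\mathit{refine}(t,\mathbf z)$ returns a point within $\theta/2-2\sigma$ of $\mathbf z$.

A good point exists. Indeed, take the cells to be the cubes of side $\theta$ centred at the grid points. Each coordinate of $\mathbf y(t)$ is closer than $4\sigma$ to a cell boundary for at most one $l$. So some grid has a point within $\theta/2-4\sigma$ of $\mathbf y(t)$, and this point is good.

On the other hand, every good point is closer than $\theta/2-\sigma$ to $\mathbf y(t)$. It is therefore the unique nearest point of its grid to any output of $\mathit{refine}(t,\cdot)$. Thus, from any point within $\theta$ of $\mathbf y(t)$, we can list *all* the good points in polynomial time: refine it, round the result to each grid, and check each of the $n+1$ candidates.

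Let $N=\lceil2d\Lambda/\theta\rceil$. Let $x_k$ be a fixed length encoding of the good point for $t=kd/N$ with least $l$. To implement *test*, check that the string encodes a good point, then list all the good points and compare. To implement *next*, note that a good point for $t$ is within $\theta$ of $\mathbf y(t+d/N)$. We obtain $x_0$ from $\mathbf y(0)=0$. Finally, Newton's method started from $x_N$ gives $\mathbf y^*$ to any required precision, and Theorem 2.3 then gives the gradient.

QED.

**Theorem 6.4** Finding the value of a nest and finding its gradient are both complete for PromiseUEOPL. They remain so when every $\tau_i=1/2$ and $\Gamma$ and $\epsilon$ are suitable absolute constants.

**Proof:** Combine Lemmas 6.2 and 6.3, repeating $x_N$ if necessary to make $N$ a power of two.

QED.

A polynomial time method for these nests would therefore solve P-matrix linear complementarity problems, unique sink orientations and simple stochastic games, all of which lie in the class [10]. The complete problem found in [10] is a discrete one, and that paper raises the question whether contraction itself is complete. Theorem 6.4 shows that, in the promise setting, nested contraction is.

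**Corollary 6.5** There is a distribution of nests of depth $d$, with constants as in Lemma 6.2 and $O(d)$ variables per level, on which any algorithm making fewer than $2^{d-1}$ calls finds the value to within $\epsilon$ with probability $O(2^{-d})$. This holds even if each call also returns the whole Jacobian.

**Proof:** In Lemma 6.2 take $x_1,\dots,x_N$ to be independent random strings of $2d$ bits. A call can be answered with at most five uses of *test*, and at most one use of *next* on a tested string. Fewer than $N$ uses of *next* cannot reveal $x_N$, unless some $x_t$ is guessed before it is revealed. Counting the output, there are $O(N)$ guesses, so a correct one has probability $O(N2^{-2d})$.

QED.

By contrast, a single contraction needs a number of evaluations polynomial in the dimension, $\log(1/\epsilon)$ and $\log(1/(1-\tau))$, in either the Euclidean norm [20] or the maximum norm [7]. Nested monotone Boolean fixed points can be reduced to a single contraction, and so also need only polynomially many queries [23]. Corollary 6.5 rules out any such polynomial black box reduction for nests of attractive fixed points.

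**7. Conclusion.** For nests satisfying Definition 2.1, with $\tau_i\ge1/2$, $g_i\ge16$ and unrestricted dimension, the worst case cost of each further factor $e$ of accuracy is given by (1), to within the factors stated. Algorithm 3.1 attains it for the value. Run on the adjoint nest, the same algorithm attains it for the gradient, with one stored graph for each body. The exponential dependence on depth persists in small dimension, and even with the code in hand it can be replaced by a polynomial only if all of PromiseUEOPL can be solved in polynomial time.

We have not determined the sharp cost for gains below 16, for other norms, or for bodies containing several inner loops in series. Nor do we know whether (1) can be attained deterministically, or without prior bounds for the constants.
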